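# Who Pays for an Extra Storage Key? Tight Bounds on Pricing Contention in Parallel Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

Under parallel execution, a transaction can delay its whole block by locking one more storage key. Acilan, Constantinescu, Heimbach and Wattenhofer introduced *gas computation mechanisms* (GCMs) to price such contention. Their recommended block-level mechanism is *efficient*, meaning that a block's total gas equals its makespan. However, it can charge almost all of a delay to transactions that did not cause it.

We determine how far this can be improved under optimal scheduling, with $n\ge2$ threads and at most $k\ge2$ keys per transaction. The *pass-through rate* of a GCM is the fraction of such a delay that the responsible transaction is guaranteed to pay. Under Efficiency and Set Inclusion, the best rate is exactly $1/(n(k-1))$. A simple mechanism attains it while also satisfying Storage Key-Time Monotonicity and Transaction Bundling. We also characterize all achievable key-dependent rates.

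Replacing Set Inclusion by non-negativity gains at most a logarithmic factor. For $n\ge8$, if gas is non-negative and totals between $1$ and $1+\varepsilon$ times the makespan, the best rate is $\Theta\big((\varepsilon+\min\{1,\log(nk)/k\})/n\big)$. Both impossibility results hold already for unit-time transactions.

## 1 Introduction

A blockchain benefits from multiple threads only if its transactions can run side by side. Whether they can depends on the storage keys they lock, which users and contract developers choose. Fees should therefore respond when an additional key slows down a block.

Acilan et al. [1] study this problem through *gas computation mechanisms* (GCMs), which assign gas to each transaction in a block. They recommend two. The *Weighted Area* GCM charges for every key, but its total can far exceed the block's execution time, or *makespan*. The *Time-Proportional Makespan* (TPM) GCM divides exactly the makespan among the transactions, in proportion to their running times. It also satisfies Set Inclusion, which prevents a group from lowering its total gas by submitting more transactions.

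Both mechanisms ensure that an extra key never lowers a transaction's gas. This leaves open how much the gas should rise. Consider $m-1$ unit-time transactions that all lock one key, and one more unit-time transaction that locks a different key. If the last transaction also takes the popular key, the makespan grows from $m-1$ to $m$. Under TPM its gas grows by $1/m$, and the others pay for the rest.

Can an efficient mechanism guarantee that the responsible transaction pays a fixed fraction of the delay, whatever the block size? We call this fraction the *pass-through rate*. A mechanism may inspect all conflicts and use unlimited computation to achieve it.

**Our Contributions.** We work with the optimal scheduler on $n\ge2$ threads and write $k\ge2$ for the maximum number of keys per transaction.

- Under Efficiency and Set Inclusion, the best pass-through rate is exactly $1/(n(k-1))$. Our *Area-Proportional Makespan* GCM attains it and retains TPM's monotonicity and bundling properties in their non-strict forms. With unbounded access lists, no positive uniform rate is possible.
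- Under the same two properties, we characterize the achievable rates when these may depend on the access lists before and after the change. Area-proportional mechanisms achieve all of them.
- For $n\ge8$, we determine up to a constant factor the best rate of any non-negative GCM whose total lies between $1$ and $1+\varepsilon$ times the makespan. At $\varepsilon=0$, giving up Set Inclusion gains a factor of $\Theta(\min\{k,\log(nk)\})$.

## 2 Model

We use the model of [1]. There are infinitely many storage keys. A transaction $tx\simeq(t,K)$ runs for time $t>0$ and locks a finite non-empty set of keys $K$, its *access list*. Distinct transactions may have the same pair $(t,K)$. The *concatenation* of transactions with pairs $(t_1,K_1)$ and $(t_2,K_2)$ has the pair $(t_1+t_2,K_1\cup K_2)$.

Access lists come from a family $\mathcal A$ that is closed under taking non-empty subsets. The main example is $\mathcal A_k$, the family of lists with at most $k$ keys.

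A *block* is a finite set $T$ of transactions, and $T+tx$ abbreviates $T\cup\{tx\}$. A schedule executes the block without preemption on $n\ge2$ threads, never running two transactions with a common key at the same time. We write $v(T)$ for the minimum makespan.

A *round* is a set of at most $n$ unit-time transactions with pairwise disjoint lists. A function $f:\mathcal A\to\mathbb R_{\ge0}$ is *feasible* if its values sum to at most $1$ on every collection of at most $n$ pairwise disjoint lists.

**Lemma 1.** *The makespan has the following properties.*

1. *It does not decrease when a transaction is added, when a time or a list grows, or when two transactions are replaced by their concatenation.*
2. *$v(T+tx)\le v(T)+t(tx)$.*
3. *If $f$ is feasible, then $\sum_{tx\in T}t(tx)f(K(tx))\le v(T)$. In particular, $\sum_{tx\in T}t(tx)\le n\,v(T)$.*
4. *For a unit-time block, $v(T)$ is the least number of rounds that partition $T$.*

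*Proof.* For (1), a schedule of the new block yields one of the old block. For (2), run $tx$ last. For (3), the values of $f$ on the transactions running at any instant sum to at most $1$, and we integrate over time. The constant function $1/n$ is feasible.

For (4), rounds can be run consecutively. Conversely, for every integer $j$, the transactions starting in $[j,j+1)$ are all running just before time $j+1$, so they form a round. ∎

A GCM assigns a real number $\mathsf{gas}_T(tx)$ to each $tx\in T$. For $Q\subseteq T$, let $\mathsf{gas}_T(Q)=\sum_{tx\in Q}\mathsf{gas}_T(tx)$.

## 3 GCM Properties

We first recall four properties from [1]. Each is required whenever all lists involved belong to $\mathcal A$. Transactions added to $T$ are assumed not to be in $T$ already.

**Property 1 (Storage Key-Time Monotonicity).** If $t(tx)\le t(tx')$ and $K(tx)\subseteq K(tx')$, then $\mathsf{gas}_{T+tx}(tx)\le\mathsf{gas}_{T+tx'}(tx')$.

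**Property 2 (Set Inclusion).** If $T_1\subseteq T_2$, then $\mathsf{gas}_{T\cup T_1}(T_1)\le\mathsf{gas}_{T\cup T_2}(T_2)$.

**Property 3 (Transaction Bundling).** If $tx_3$ is the concatenation of $tx_1$ and $tx_2$, then $\mathsf{gas}_{T+tx_1+tx_2}(\{tx_1,tx_2\})\le\mathsf{gas}_{T+tx_3}(tx_3)$.

**Property 4 (Efficiency).** $\mathsf{gas}_T(T)=v(T)$.

Taking $T_1=\varnothing$ shows that Set Inclusion makes gas non-negative. For $\varepsilon\ge0$, we call a GCM *$\varepsilon$-efficient* if $v(T)\le\mathsf{gas}_T(T)\le(1+\varepsilon)v(T)$ for all $T$.

Our new property concerns a transaction that acquires more keys. An *extension* replaces $tx\simeq(t,K)$ in a block $T+tx$ by $tx'\simeq(t,K')$, where $K\subsetneq K'$. Its *delay* is
$$\Delta=v(T+tx')-v(T+tx).$$
By Lemma 1, $0\le\Delta\le t$. A *rate function* $\rho$ assigns a number $\rho(K,K')\ge0$ to each pair $K\subsetneq K'$ in $\mathcal A$.

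**Property 5 ($\rho$-Pass-Through).** Every extension satisfies
$$\mathsf{gas}_{T+tx'}(tx')-\mathsf{gas}_{T+tx}(tx)\ge\rho(K,K')\,\Delta.$$

If $\rho$ is the constant $c$, we say that the GCM has *rate $c$*. Rate $0$ is the Storage Key Monotonicity of [1]. For an efficient mechanism, rate $c$ means that the other transactions together pay at most a $1-c$ fraction of the delay.

Among the mechanisms in [1], only TPM and the Equally-Split Makespan (ESM) GCM satisfy both Efficiency and Set Inclusion. Both charge $v(T)/|T|$ on unit-time blocks. By the example in the introduction, neither has a positive rate.

## 4 GCM Proposals

### 4.1 A Mechanism with Set Inclusion

Our first mechanism combines the two recommendations of [1]. It gives each transaction an area and divides the makespan according to these areas.

**Definition 2 (Area-Proportional Makespan GCM).** Let $f:\mathcal A\to\mathbb R_{\ge0}$ be non-decreasing under inclusion. Put $w(tx)=t(tx)f(K(tx))$ and $w(T)=\sum_{tx\in T}w(tx)$. The mechanism $\mathrm{APM}_f$ charges
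$$\mathsf{gas}_T(tx)=\frac{w(tx)}{w(T)}\,v(T).$$
If $w(T)=0$, it divides $v(T)$ in proportion to running times.

Multiplying $f$ by a positive constant does not change the mechanism.

### 4.2 A Mechanism *without* Set Inclusion

Our second mechanism charges a fraction of the marginal cost $\mu_T(tx)=v(T)-v(T\setminus\{tx\})$ and distributes what remains. An extension may raise other transactions' marginal costs and thereby shrink the remainder. To offset this, shares of the remainder grow exponentially with the number of keys. Throughout, let
$$\lambda=\min\Big\{1,\frac{\ln(nk)}{k}\Big\}.$$

**Definition 3 (Marginal-Exponential GCM).** On $\mathcal A_k$, charge $v(T)/|T|$ if $|T|\le\sqrt{nk}$. Otherwise, put $c=\lambda/(12n)$ and $\omega(tx)=e^{\lambda|K(tx)|/2}$, and charge
$$\mathsf{gas}_T(tx)=c\,\mu_T(tx)+\frac{\omega(tx)}{\sum_{y\in T}\omega(y)}\Big(v(T)-c\sum_{y\in T}\mu_T(y)\Big).$$

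## 5 Analysis of Our GCMs

Table 1 summarizes the bounds for uniform rates.

| Requirements | Best rate | Mechanism |
|---|---|---|
| Efficiency and Set Inclusion | $\frac1{n(k-1)}$ | Area-Proportional Makespan |
| Properties 1–4 | $\frac1{n(k-1)}$ | Area-Proportional Makespan |
| Efficiency and non-negativity | $\Theta(\lambda/n)$ | Marginal-Exponential |
| $\varepsilon$-efficiency and non-negativity | $\Theta((\varepsilon+\lambda)/n)$ | Marginal-Exponential with a surcharge |

**Table 1.** Optimal pass-through rates on $\mathcal A_k$ for $k\ge2$. The impossibility results in the last two rows assume $n\ge8$.

### 5.1 Mechanisms with Set Inclusion

Given a rate function, define the largest total rate accumulated while building a list:
$$f_\rho(K)=\max\Big\{\sum_{j=1}^{r-1}\rho(K_j,K_{j+1}) : r\ge1,\ \varnothing\ne K_1\subsetneq\dots\subsetneq K_r=K\Big\}.$$

**Theorem 4.** *For every $n\ge2$, family $\mathcal A$ and rate function $\rho$, the following are equivalent.*

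1. *Some GCM satisfies Efficiency, Set Inclusion and $\rho$-Pass-Through on unit-time blocks.*
2. *The function $f_\rho$ is feasible.*
3. *$\mathrm{APM}_{f_\rho}$ satisfies Properties 1–4 and $\rho$-Pass-Through on all blocks.*

We begin with the positive direction.

**Lemma 5.** *If $f$ is non-decreasing and feasible, then $\mathrm{APM}_f$ satisfies Properties 1–4 and $\rho$-Pass-Through for $\rho(K,K')=f(K')-f(K)$.*

*Proof.* First suppose that $f>0$. Properties 1–4 follow as they do for TPM in [1]. Efficiency is immediate. A non-empty set $Q$ added to $T$ pays
$$\frac{w(Q)}{w(T)+w(Q)}\,v(T\cup Q).$$
Neither $w(Q)$ nor $v(T\cup Q)$ decreases when we enlarge a member of $Q$, add a member, or concatenate two members. This gives Properties 1–3.

Now consider an extension. Let $\sigma=w(tx)/w(T+tx)$ and $\sigma'=w(tx')/w(T+tx')$, and let $\delta=f(K')-f(K)\in[0,1]$. Then
$$\sigma'-\sigma=(1-\sigma)\frac{t\delta}{w(T+tx')}.$$
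Lemma 1(3) gives $w(T+tx')\le v(T+tx')$. Since $\Delta\le t$, the gas increases by
$$\sigma\Delta+(\sigma'-\sigma)\,v(T+tx')\ge\sigma\Delta+(1-\sigma)t\delta\ge\delta\Delta.$$

For general $f$, apply this to the positive feasible function $(1-\eta)f+\eta/n$. As $\eta\downarrow0$, its mechanism converges on every block to $\mathrm{APM}_f$, and the required inequalities pass to the limit. ∎

For the converse, we bound the effect of new transactions on a group already in the block.

**Lemma 6.** *Under Efficiency and Set Inclusion, all $Q\subseteq T\subseteq T'$ satisfy*
$$\mathsf{gas}_T(Q)\le\mathsf{gas}_{T'}(Q)+\mathsf{gas}_{T'}(T'\setminus T),\tag{1}$$
$$\mathsf{gas}_{T'}(Q)\le\mathsf{gas}_T(Q)+v(T')-v(T).\tag{2}$$

*Proof.* For (1), apply Set Inclusion to the sets $Q\subseteq Q\cup(T'\setminus T)$, added to $T\setminus Q$. For (2), apply it to $T\setminus Q\subseteq T'\setminus Q$, added to $Q$, and use Efficiency. ∎

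*Proof of Theorem 4.* Extending a chain by one step gives $f_\rho(K')\ge f_\rho(K)+\rho(K,K')$. Hence statement 2 implies statement 3 by Lemma 5. Statement 3 clearly implies statement 1.

Assume statement 1, and fix pairwise disjoint lists $K^1,\dots,K^p$ with $p\le n$. A *copy* of a list will mean a unit-time transaction with that list. Fix $M\ge2$, and let $B_0$ consist of $M^2$ copies of each $K^i$. Then $v(B_0)=M^2$.

*Equal treatment.* All blocks used below are subsets of one finite set $U$. Replace $\mathsf{gas}_T(tx)$ by the average of $\mathsf{gas}_{\pi(T)}(\pi(tx))$ over the permutations $\pi$ of $U$ that preserve lists. These permutations preserve makespans, so the three assumed properties still hold on subsets of $U$. Copies of the same list in the same block now pay equally.

*A block with no room for another key.* Fix $i$, and choose a chain $K_1\subsetneq\dots\subsetneq K_r=K^i$ attaining $f_\rho(K^i)$. Form $B$ from $B_0$ by adding, for each $j<r$, $M$ copies of $K_j$ and $M$ copies of $K^i\setminus K_j$.

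Every key of $K^i$ is held by exactly $V=M^2+(r-1)M$ transactions. The added transactions can run in pairs, so $v(B)=V$. Let $g_j\ge0$ be the gas of a copy of $K_j$ in $B$.

*One step along the chain.* For $j<r$, remove a copy of $K_j$ from $B$ to obtain $T$. Add a new copy of $K_{j+1}$ to $T$ to obtain $B'$. Counting the holders of a key in $K_{j+1}\setminus K_j$ and using Lemma 1 gives
$$v(T)=V,\qquad v(B')=V+1.$$
By Pass-Through, the new copy pays at least $g_j+\rho(K_j,K_{j+1})$ in $B'$. By equal treatment, so does every copy of $K_{j+1}$ in $B'$.

Let $Q\subseteq T$ consist of $M$ copies of $K_{j+1}$. Applying (2) to $T\subseteq B'$ and then (1) to $T\subseteq B$ yields
$$M\big(g_j+\rho(K_j,K_{j+1})\big)\le\mathsf{gas}_{B'}(Q)\le\mathsf{gas}_T(Q)+1\le Mg_{j+1}+g_j+1.$$
Thus $g_{j+1}\ge(1-1/M)g_j+\rho(K_j,K_{j+1})-1/M$. Iterating from $g_1\ge0$ gives
$$g_r\ge(1-1/M)^r f_\rho(K^i)-r/M.$$

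*Returning to $B_0$.* Let $Q_i$ be the set of copies of $K^i$ in $B_0$. By (2), $\mathsf{gas}_{B_0}(Q_i)\ge M^2g_r-(r-1)M$. Write $r_i$ for the length of the $i$-th chain. Summing over $i$ and using Efficiency, we get
$$1=\frac{\mathsf{gas}_{B_0}(B_0)}{M^2}\ge\sum_{i=1}^p\Big((1-1/M)^{r_i}f_\rho(K^i)-\frac{2r_i}{M}\Big).$$
Letting $M\to\infty$ proves that $f_\rho$ is feasible. ∎

**Corollary 7.** *For $n,k\ge2$, the best rate on $\mathcal A_k$ under Efficiency and Set Inclusion is exactly $1/(n(k-1))$. The mechanism $\mathrm{APM}_f$ with $f(K)=|K|-1$ attains it for every $n$ and $k$. If all finite lists are allowed, no positive rate is achievable under these two properties.*

*Proof.* For $\rho\equiv c$ we have $f_\rho(K)=c(|K|-1)$. This is feasible on $\mathcal A_k$ exactly when $cn(k-1)\le1$. The last claim follows by letting $k\to\infty$. ∎

A designer may instead want high rates on a few popular keys.

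**Corollary 8.** *Allow all finite lists. Give each key $\kappa$ a rate $\rho_\kappa\ge0$, and let $\rho(K,K')=\sum_{\kappa\in K'\setminus K}\rho_\kappa$. Then Efficiency, Set Inclusion and $\rho$-Pass-Through are compatible if and only if $\sum_\kappa\rho_\kappa\le1$.*

*Proof.* Here $f_\rho(K)=\sum_{\kappa\in K}\rho_\kappa-\min_{\kappa\in K}\rho_\kappa$. This is feasible if all rates sum to at most $1$.

Conversely, suppose that $f_\rho\le1$. Lists can be arbitrarily long, so $\inf_\kappa\rho_\kappa=0$. For any finite $K$ and any key $\kappa_0$, the bound $f_\rho(K\cup\{\kappa_0\})\le1$ gives $\sum_{\kappa\in K}\rho_\kappa\le1+\rho_{\kappa_0}$. Now take the infimum over $\kappa_0$. ∎

### 5.2 Mechanisms *without* Set Inclusion

Without Lemma 6, a mechanism may redistribute the entire bill whenever one key changes. The next theorem determines the value of this freedom.

**Theorem 9.** *There is an absolute constant $C$ such that the following holds for all $n\ge8$, $k\ge2$ and $\varepsilon\ge0$. The supremum $c^*$ of the rates of non-negative $\varepsilon$-efficient GCMs on $\mathcal A_k$ satisfies*
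$$\frac{\varepsilon+\lambda/12}{n}\le c^*\le C\,\frac{\varepsilon+\lambda}{n}.$$
*The upper bound holds even if the requirements are imposed only on unit-time blocks of at most $(nk)^{35}$ transactions.*

**Lemma 10.** *For $n,k\ge2$, the Marginal-Exponential GCM is non-negative and efficient, and has rate $c=\lambda/(12n)$.*

*Proof.* Efficiency is immediate. Extensions preserve the block size $m$. If $m\le\sqrt{nk}$, equal splitting is non-negative and has rate $1/m\ge\ln(nk)/(nk)\ge c$.

Suppose that $m>\sqrt{nk}$. By Lemma 1, $0\le\mu_T(y)\le t(y)$ and $\sum_y\mu_T(y)\le n\,v(T)$. So the remainder $R(T)=v(T)-c\sum_y\mu_T(y)$ satisfies
$$(1-\lambda/12)\,v(T)\le R(T)\le v(T).$$
In particular, gas is non-negative. All weights $\omega$ lie in $[1,\sqrt{nk}]\subseteq[1,m]$, so each share of the remainder is at most $m/(2m-1)\le2/3$.

Let $\sigma$ and $\sigma'$ be a transaction's shares before and after an extension. Then
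$$\frac{\sigma}{\sigma'}=1-(1-\sigma)\Big(1-\frac{\omega(tx)}{\omega(tx')}\Big)\le1-\frac{1-e^{-\lambda/2}}3\le1-\frac\lambda{12}.$$
Hence $\sigma'R(T+tx')\ge\sigma\,v(T+tx')\ge\sigma R(T+tx)$. The payment toward the remainder does not fall, while the marginal charge rises by exactly $c\Delta$. ∎

For the upper bound we need blocks in which *every* transaction is one key away from causing a delay. Such blocks must also be about as plentiful as the delayed blocks they lead to. The following lemma, proved in Appendix A, provides them. We write $e_j$ for the $j$-th unit vector.

**Lemma 11.** *Let $n\ge8$ and $L=nk$, and suppose that $k\ge4800\ln L$. There exist:*

- *positive integers $N,V,m$ with $V\ge L$ and $nV/2\le m\le L^{35}$;*
- *unit-time transactions $tx_{j,z}$, for $1\le j\le m$ and $-N\le z\le N$, whose lists lie in $\mathcal A_k$ and gain one key when $z$ increases by one;*
- *a distribution $P$ on $\{-N,\dots,N\}^m$ and a set $\mathcal X\subseteq\{-N,\dots,N-1\}^m$ with $P(\mathcal X)>0$.*

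*With $T(x)=\{tx_{j,x_j}:1\le j\le m\}$ and $\mathcal Y=\{x+e_j:x\in\mathcal X,\ 1\le j\le m\}$, they satisfy:*

1. *$v(T(x))=V$ for $x\in\mathcal X$, and $v(T(y))=V+1$ for $y\in\mathcal Y$;*
2. *$P(x)\le e^{4800\lambda}P(x+e_j)$ for all $x\in\mathcal X$ and all $j$;*
3. *$P(\mathcal X)\ge(1-1/L)\,P(\mathcal Y)$.*

*Proof of Theorem 9.* For the lower bound, add the surcharge $(\varepsilon/n)\mu_T(tx)$ to the mechanism of Lemma 10. This raises the rate by $\varepsilon/n$ and the total gas by at most $\varepsilon v(T)$.

For the upper bound, consider a non-negative $\varepsilon$-efficient GCM with rate $c$.

First take $2n-1$ unit-time transactions with lists $\{\kappa_j,\kappa_{j+1}\}$, where indices are modulo $2n-1$. Their conflicts form an odd cycle, and the makespan is $3$. Shrinking any one list to $\{\kappa_j\}$ turns the cycle into a path, which runs in two rounds. By Pass-Through and non-negativity, every transaction in the cycle pays at least $c$. Therefore
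$$c\le\frac{3(1+\varepsilon)}{2n-1}.$$
This proves the bound if $\varepsilon\ge1$ or $\lambda>1/4800$.

In the remaining case, Lemma 11 applies. Let $g_j(x)$ be the gas of $tx_{j,x_j}$ in $T(x)$. For all $x\in\mathcal X$ and all $j$, Pass-Through gives
$$c+g_j(x)\le g_j(x+e_j).$$
Multiply by $P(x)$ and sum over $x$ and $j$. The map $(x,j)\mapsto(x+e_j,j)$ is injective and gas is non-negative, so
$$
(cm+V)\,P(\mathcal X)
\le e^{4800\lambda}\sum_{y\in\mathcal Y}P(y)\sum_jg_j(y)
\le e^{4800\lambda}(1+\varepsilon)(V+1)\,P(\mathcal Y).
$$
Using item 3 of Lemma 11, $V\ge L$ and $V/m\le2/n$, we obtain
$$c\le\frac2n\Big(e^{4800\lambda}(1+\varepsilon)\,\frac{1+1/L}{1-1/L}-1\Big).$$
Here $\varepsilon<1$ and $1/L\le\lambda\le1/4800$. The right-hand side is thus $O((\varepsilon+\lambda)/n)$ with an absolute constant. ∎

Non-negativity is essential. On blocks with at least two transactions, charge $v(T)/|T|+t|K|$ minus the average of $t|K|$ over the other transactions. Charge $t$ on singletons. This mechanism is efficient and has rate $1$, but it can assign negative gas.

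## 6 Towards Local Fee Markets with a Balanced Budget

A local fee market aims to place the cost of a congested key on its users. Our results measure how much of that aim can be guaranteed when total gas must equal the makespan.

For a protocol considering TPM, Corollary 7 suggests replacing the weight $t$ by $t(|K|-1)$. This needs no further makespan computation and raises the rate from zero to the optimum under Set Inclusion. If single-key transactions should always pay something, the positive weights in the proof of Lemma 5 achieve this while keeping a $1-\eta$ fraction of the rate.

With unrestricted access lists, Corollary 8 gives the designer a total rate of one to distribute among all keys. Full pass-through on one key therefore rules out a positive guarantee on any other. By Theorem 9, a uniform rate that stays constant as $n$ grows requires a non-negative, cost-covering mechanism to overcharge some blocks by a factor of $\Omega(n)$.

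These are worst-case statements about gas. They do not address bidding or equilibrium welfare, and we have not optimized the constants in Theorem 9.

## 7 Related Work

### 7.1 Fees for Parallel Execution

The model and Properties 1–4 are due to Acilan et al. [1], whose work is the closest to ours. They show that block-independent gas is incompatible with Efficiency. Our impossibility results cover block-dependent mechanisms and quantify their response to contention.

Wadhwa et al. [12] extend the framework to uncertain accesses and fake transactions. They prove that their notion of shill-proofness is incompatible with Efficiency, a limitation that also applies to our efficient mechanisms. Ndiaye [10] studies prices across parallel queues, and Lavee et al. [6] compare one-dimensional and multidimensional gas. To our knowledge, optimal pass-through rates have not previously been determined.

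### 7.2 Cost Sharing

The conflict between budget balance and full marginal incentives is classical, notably through Holmström's theorem on teams [4]. Moulin [8] obtains full marginal incentives with approximate budget balance when cost is a convex function of total demand. Egozcue [3] recently resolved conjectures about that mechanism, which permits negative charges.

Moulin and Sprumont [9] study qualitative responsiveness to demand, and Moulin [7] studies the merging and splitting of jobs. Brenner and Schäfer [2] study cross-monotonic sharing of makespan costs. We ask instead for the best guaranteed fraction of marginal cost, in terms of threads and access lists and independently of the number of participants.

Two of our techniques have established precedents. Averaging over symmetric instances was used for cost-sharing impossibilities by Immorlica, Mahdian and Mirrokni [5]. Keeping a reserve to complete an almost perfect packing follows the absorbing method of Rödl, Ruciński and Szemerédi [11].

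## 8 Conclusion

Under optimal scheduling, Efficiency and Set Inclusion allow a mechanism to guarantee that a transaction pays a $1/(n(k-1))$ fraction of the delay caused by its extra keys, and no more. For at least eight threads, replacing Set Inclusion by non-negativity improves this by a factor of $\Theta(\min\{k,\log(nk)\})$.

We leave open the best rate without Set Inclusion for $2\le n\le7$. It is also open whether the logarithmic gain is compatible with Storage Key-Time Monotonicity and Transaction Bundling.

## A Proofs Omitted From Section 5

We prove Lemma 11. We call the index $j$ a *sender* and the number $z$ its *level*. The construction forces the levels in each full round to sum to at most zero. We then show that, for typical level vectors, a total of zero suffices to fill every round.

### A.1 The Transactions

Let $h=2\lfloor n/4\rfloor$. Then $h\ge4$ is even and $n/2\le2h\le n$. Let $N=2^S$ be the power of two with $k/32<N\le k/16$, and put $q=12N$. The assumption on $k$ ensures that $N\ge4$.

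Let $D$ be the set of vectors in $\{-N,\dots,N\}^h$ with sum zero and at most three non-zero entries. A *colour* is a pair $(a,d)\in\mathbb Z_q\times D$, and $a$ is its *class*. The number of colours satisfies
$$G\le12N\cdot h^3(2N+1)^2\le L^3.$$

There are two *teams*, A and B, each with *positions* $1,\dots,h$. A *role* is a team together with a position. For each role and colour, create $M=L^{31}$ senders. Each role then has $V=GM$ senders, and there are $m=2hV\le nL^{34}$ senders in total. These numbers satisfy the bounds in Lemma 11.

A colour $(a,d)$ for team A and a colour $(a',d')$ for team B determine a *cap* for every role. Let $u=(1,-1,\dots,1,-1)\in\mathbb Z^h$, and represent $a+a'\bmod q$ by $z\in\{-N,\dots,11N-1\}$.

| Value of $z$ | Caps for A | Caps for B |
|---|---|---|
| $-N\le z\le N$ | $zu$ | $zu$ |
| $N+1$ | $d'$ | $0$ |
| $N+2$ | $0$ | $d$ |
| $N+3$ | $e_1$ | $-e_1$ |
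| $N+4$ | $-e_1$ | $e_1$ |
| otherwise | $0$ | $0$ |

In every row the $2h$ caps sum to zero. Moreover, a team's caps depend only on its own class and the other team's colour.

Encode colours by distinct strings of $\lceil\log_2G\rceil$ bits. Consider a sender with team $\tau$, position $i$, colour $\gamma$ of class $a$, and level $z$. Write $\gamma_r$ for the bits of $\gamma$ and $\bar\tau$ for the other team. Its transaction takes unit time and locks the following keys, where different names denote different keys.

1. The key $\mathrm{role}(\tau,i)$.
2. For each bit index $r$, the key $\mathrm{col}(\tau,i,r,\gamma_r)$ if $i<h$, and the key $\mathrm{col}(\tau,i-1,r,1-\gamma_r)$ if $i>1$.
3. The keys $\mathrm{lev}(\tau,i,a,\ell)$ for $-N\le\ell\le z$.
4. For each $a'\in\mathbb Z_q$, the key $\mathrm{lev}(\bar\tau,i,a',\ell+1)$, where $\ell$ is the cap of role $(\bar\tau,i)$ when team $\bar\tau$ has class $a'$ and team $\tau$ has colour $\gamma$.

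Raising the level by one adds exactly one key. Each list has size at most
$$1+2\lceil\log_2G\rceil+(2N+1)+12N\le\tfrac78k+6\log_2L+4\le k.$$

**Lemma 12.** *A set with one sender of each role is a round if and only if each team's members share a colour and every level is at most its cap. Consequently, $v(T(x))\ge V$ for all $x$, and $v(T(x))\ge V+1$ if $\sum_jx_j>0$.*

*Proof.* Senders of different roles can share keys in only two ways. Consecutive positions of one team share a $\mathrm{col}$ key exactly when their colours differ. Equal positions of opposite teams share a $\mathrm{lev}$ key exactly when one of the two levels exceeds its cap. This proves the first claim.

Each role key has $V$ holders, so at least $V$ rounds are needed. In a partition into exactly $V$ rounds, every round contains every role. Its levels then sum to at most the sum of its caps, which is zero. Lemma 1(4) completes the proof. ∎

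### A.2 Packing Typical Blocks

Put $\theta=150\ln L/N$, so that $\theta\le4800\lambda$. Define a distribution on $\{-N,\dots,N\}$ by
$$p(z)\propto\exp\big(-\theta\max\{0,|z|-N/2\}\big).$$
It is symmetric, and $p(z)\ge1/(3N)$ for $|z|\le N/2$.

Let $E=L^{16}$. A level vector is *typical* if, for every role, colour and level $z$, the number of senders with these attributes is within $E$ of $Mp(z)$. We call these numbers the *counts*.

**Lemma 13.** *If $x$ is typical and $\sum_jx_j=0$, then $v(T(x))=V$.*

*Proof.* A *cell* consists of the senders of one team and one colour, so there are $2G$ cells. A *group* consists of one sender of each position from a single cell. We repeatedly remove two groups from opposite teams whose levels equal their caps. By Lemma 12, each such pair is a round, and it suffices to exhaust all senders in this way.

Set
$$F=5GhN^2E,\qquad R_s=32^{S-s}F\quad(0\le s\le S),\qquad J=8GhNR_0.$$
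Since $R_0=N^5F$, we have $12NJ=480\,G^2h^2N^9E\le L^{15}E=M$. Therefore
$$\lfloor Mp(z)\rfloor\ge4J\qquad\text{for }|z|\le N/2.\tag{3}$$

We will twice use a consequence of Hall's theorem. A bipartite graph with equally large sides has a perfect matching if every vertex is adjacent to at least half of the opposite side.

*Step 1: Make the levels in every cell sum to zero.* By typicality and the symmetry of $p$, each cell's sum has absolute value at most $hEN(N+1)\le2hN^2E$.

Draw an arc from a cell to a cell of the other team if the table gives caps $e_1$ to the first and $-e_1$ to the second. Every A-cell of class $a$ points to every B-cell of class $N+3-a$. Each of these points to every A-cell of class $a+1$. The digraph is therefore strongly connected.

The cell sums add up to zero. Pair each unit of positive sum with a unit of negative sum, and join the two cells by a simple directed path. This gives at most $2GhN^2E$ paths. For every arc of every path, remove a round with levels $e_1$ at the tail and $-e_1$ at the head. Afterwards every cell has sum zero.

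Each cell takes part in at most $4GhN^2E$ of these rounds. They use only levels $0$ and $\pm1$, so (3) guarantees enough senders. Every remaining count of level $z$ is within $F$ of $\lfloor Mp(z)\rfloor$.

*Step 2: Remove most senders of non-zero level.* For $z\ne0$, define its *scale* as $s(z)=\lceil\log_2|z|\rceil\in\{0,\dots,S\}$, and put
$$b_z=\max\{0,\lfloor Mp(z)\rfloor-R_{s(z)}\}.$$
For every $z\ne0$ and every colour $(a,d)$, remove $b_z$ rounds with A-colour $(a,d)$, B-colour $(z-a,d)$, and levels $zu$ in both teams.

Since $b_z=b_{-z}$, this lowers every count of level $z$ by exactly $b_z$. Enough senders exist because $R_{s(z)}\ge F$. Cell sums remain zero.

Every remaining count of scale $s$ is at most $R_s+F\le2R_s$. If $s<S$, then $|z|\le N/2$, and (3) shows that the count is also at least $R_s-F$. In total, at most $2G\cdot h\cdot2N\cdot2R_0=J$ senders of non-zero level remain.

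*Step 3: Put these senders into groups.* Process the scales $s=S,S-1,\dots,1$ in this order. For each ungrouped sender in position $i$ whose level $z$ has scale $s$, form a group in its cell using:

- that sender;
- a sender of level $-\lceil z/2\rceil$ in position $i+1$;
- a sender of level $-\lfloor z/2\rfloor$ in position $i+2$;
- senders of level zero in all other positions.

Positions are taken modulo $h$. Both requested levels are non-zero and have smaller scale.

Within a cell, a given position and level of scale $s'<S$ is requested by at most four position-level pairs, all of larger scale. The demand for it is thus at most $8R_{s'+1}=R_{s'}/4$. This is less than its supply, which is at least $R_{s'}-F\ge\frac{31}{32}R_{s'}$. The supply of level zero is checked in Step 4.

Only levels $0$ and $\pm1$ now remain ungrouped, and every count of level $\pm1$ lies in $[R_0/2,3R_0/2]$. Each cell has equally many senders of levels $1$ and $-1$, since its sum is zero. As $h\ge4$, no position holds more than half of the senders of either level. By Hall's theorem, we can pair each $1$ with a $-1$ in a different position. Complete each pair to a group using senders of level zero.

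This step creates at most $J$ groups, each with its level vector in $D$.

*Step 4: Complete these groups to rounds.* Pair an A-group of class $a$ and level vector $d$ with an all-zero B-group of colour $(N+1-a,d)$. Pair a B-group of class $a'$ and level vector $d$ with an all-zero A-group of colour $(N+2-a',d)$. The table shows that both kinds of pair are rounds.

Steps 3 and 4 together lower each count of level zero by at most $J$. Write $Z=\lfloor Mp(0)\rfloor$. By (3), $F+J\le2J\le Z/2$. So enough senders of level zero were available, and each remaining count lies in $[Z/2,3Z/2]$.

*Step 5: Pair the remaining groups.* All remaining senders have level zero. We have removed only whole rounds, so each cell splits into between $Z/2$ and $3Z/2$ groups, and the two teams have equally many groups.

All caps are zero except for at most $2N+4\le q/4$ values of $a+a'$. Each group can therefore form a round with any group from at least three quarters of the opposite team's cells. Cell sizes differ by at most a factor of three, so these cells contain at least half of that team's groups. Hall's theorem pairs all remaining groups into rounds. ∎

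### A.3 Proof of Lemma 11

Let $P$ draw the $m$ levels independently from $p$. Let $\mathcal X$ consist of the typical vectors with sum zero and no coordinate equal to $N$.

*Item 1.* Lemma 13 gives makespan $V$ on $\mathcal X$. Every vector in $\mathcal Y$ has sum one, so its makespan is at least $V+1$ by Lemma 12. It is at most $V+1$ because a unit-time extension has delay at most one.

*Item 2.* This follows from $p(z)\le e^\theta p(z+1)$ for $-N\le z<N$.

*Item 3.* Let $P_r$ be the probability that the levels sum to $r$. Let $\nu$ be the distribution of the sum of $m/2$ levels. It is symmetric and takes at most $mN+1\le L^{35}$ values. By Cauchy–Schwarz,
$$P_0=\sum_s\nu(s)^2\ge L^{-35},\qquad P_1=\sum_s\nu(s)\nu(s-1)\le P_0.$$

There are $2hG(2N+1)\le L^4$ counts. By Hoeffding's inequality, each deviates from its mean by more than $E$ with probability at most $2e^{-2E^2/M}=2e^{-2L}$. The probability that some level equals $N$ is at most
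$$m\,p(N)\le L^{35}e^{-\theta N/2}=L^{-40}.$$
Since $L\ge4800$, these failure probabilities sum to at most $2L^4e^{-2L}+L^{-40}\le L^{-36}\le P_0/L$. Hence $P(\mathcal X)\ge(1-1/L)P_0>0$. Finally, $P(\mathcal Y)\le P_1\le P_0$, which proves item 3. ∎
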